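# Actively Learning Conjunctive Queries Requires Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctive queries (CQs) can be learned in polynomial time in Angluin's framework of active learning. We ask which kinds of background knowledge preserve this. We show that a single disjunction that the data is forced to resolve makes CQs of bounded treewidth as hard to learn as arbitrary Boolean formulas. Under standard cryptographic assumptions, this excludes even approximate learning with membership queries, using any efficiently evaluable hypotheses. We obtain two dichotomies. (1) Over a fixed domain of data values, CQs are learnable if the domain is convex and hard otherwise. In particular, inequalities, comparisons, and Boolean attributes each cause hardness. (2) Under an $\mathcal{ELH}^r$-ontology without existential right-hand sides and with a restricted data signature, all CQs are learnable in the convex case, and otherwise already $\mathcal{ELI}$-concepts are hard. With existential right-hand sides, convexity is necessary but not sufficient: $\mathcal{ELI}$-concepts are hard under a fixed $\mathcal{EL}$-ontology and under a fixed set of inclusion dependencies.

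## 1 Introduction

Users who cannot write a formal query can often tell whether a given answer is right. Angluin's model of exact learning turns this ability into a method for constructing the query [Angluin, 1988]. For conjunctive queries (CQs) over plain databases, a polynomial time algorithm is known. It takes the direct product of its hypothesis with a counterexample and then shrinks the result with the help of the user [ten Cate et al., 2013; 2024]. Funk, Jung, and Lutz [2021] extended this approach to several classes of CQs under $\mathcal{EL}^r$-ontologies.

Products are easily lost in applications. The product of two databases with a Boolean column has four values in that column, and the product of two linear orders is not linear. Ontologies cause the same problem when they provide vocabulary that does not occur in the data, as is usual in ontology-mediated querying [Bienvenu et al., 2014]. Consider
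$$\mathsf{Book}\sqsubseteq\mathsf{Publication},\qquad \mathsf{Article}\sqsubseteq\mathsf{Publication},$$
where the data may use $\mathsf{Book}$ and $\mathsf{Article}$ but not $\mathsf{Publication}$. The product of a book and an article is a publication of neither kind, which no data set describes. In each case *convexity* fails: a conjunction implies a disjunction without implying any disjunct. The aim of this paper is to find out whether this defeats only one algorithm or all of them.

We use the following protocol. The learner and the oracle share the background knowledge and a finite signature, and the oracle holds a target CQ. In a *membership query*, the learner presents an ABox and a tuple and is told whether the tuple is an answer to the target. In an *equivalence query*, the learner presents a hypothesis and receives a confirmation or a counterexample. All ABoxes must be legal data. We call a class of queries *hard* if it is at least as difficult to predict with membership queries as Boolean formulas. Unless, for example, RSA can be broken, a hard class cannot be learned in polynomial time with hypotheses from any language that can be evaluated in polynomial time.

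Our main result is a general criterion for hardness, with the following consequences.

1. Let data values come from any fixed structure with a finite relational signature. If the structure is convex, then all CQs are polynomial time learnable. Otherwise, CQs of some bounded treewidth are hard.
2. Under every $\mathcal{ELHI}$-ontology and data signature, failure of convexity implies hardness. For $\mathcal{ELH}^r$-ontologies without existential restrictions on right-hand sides, we again get a dichotomy, and hardness holds already for $\mathcal{ELI}$-concepts. The two inclusions above are on the hard side.
3. On plain databases, $\mathcal{ELI}$-concepts become hard when one adds a single negated concept name, union, or transitive closure. CQs of treewidth two with inequalities are hard as well.

The main obstacle is that membership queries allow the learner to take apart any gadget used in a reduction. We overcome it with a *frame*, a tree-shaped query that returns "yes" whenever the learner has introduced one of polynomially many forbidden patterns. The frame makes it useless to add information to an example, and non-convexity makes it useless to remove information.

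The method also applies in some convex cases. We show that $\mathcal{ELI}$-concepts are hard over unrestricted ABoxes under a fixed $\mathcal{EL}$-ontology and under a fixed set of inclusion dependencies.

The constructions are given in the body of the paper and verified in the appendix.

**Related work.** Funk et al. [2021] prove a lower bound under $\mathcal{ELI}$-ontologies. It is unconditional, but uses growing ontologies and requires hypotheses to be CQs. They ask about $\mathcal{ELI}$-concepts under $\mathcal{EL}$-ontologies. Membership queries suffice to learn $\mathcal{ELI}$-concepts without ontologies [ten Cate and Dalmau, 2022] and under DL-Lite ontologies [Funk et al., 2022]; see also [Funk, 2025]. Hardness of learning CQs from random examples alone is classical [Haussler, 1989; Cohen, 1996], but on plain databases it disappears once membership queries are allowed [ten Cate et al., 2024].

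The dichotomies of Dalmau [1999] and Chen and Valeriote [2019] concern a different problem, in which the database is fixed and examples are long tuples. Many finite structures are easy there, whereas here every finite domain with at least two values is hard. Convexity is familiar as a condition for tractable reasoning in $\mathcal{EL}$ with concrete domains [Baader et al., 2005]. Its link to products goes back to McKinsey [1943]; see also [Baader and Rydval, 2022].

Our upper bounds use the known product algorithm, and the contribution lies in the lower bounds. Making malformed queries uninformative is the strategy of Angluin and Kharitonov [1995]. Devices that simulate disjunction in conjunctive languages appear in [Gottlob and Papadimitriou, 2003; Miklau and Suciu, 2004], and the frame is related to the sliding tree patterns of the latter.

## 2 Preliminaries

**Concepts and Ontologies.** An *$\mathcal{ELI}$-concept* is built from $\top$ and concept names using $\sqcap$, $\exists r$, and $\exists r^-$. An *$\mathcal{EL}$-concept* does not use $\exists r^-$. An *$\mathcal{ELHI}$-ontology* is a finite set of inclusions between $\mathcal{ELI}$-concepts and between possibly inverse roles. An *$\mathcal{ELH}^r$-ontology* contains only inclusions between $\mathcal{EL}$-concepts, inclusions between role names, and range restrictions $\exists r^-.\top\sqsubseteq D$ with $D$ an $\mathcal{EL}$-concept. It is *full* if every concept on a right-hand side is a concept name.

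An *ABox* $\mathcal A$ is a finite set of assertions over individuals $\mathsf{ind}(\mathcal A)$. We allow $\top(a)$ and relation symbols of any arity. The *universal model* $\mathcal U_{\mathcal A,\mathcal O}$ is obtained by chasing $\mathcal A$ with $\mathcal O$, and it yields exactly the certain answers to CQs. Homomorphisms between ABoxes extend to their universal models. For a fixed $\mathcal{ELHI}$-ontology and a fixed CQ, answers can be computed in polynomial time [Eiter et al., 2008].

**CQs.** We identify a CQ with an ABox that has a distinguished tuple. Its *treewidth* is that of its Gaifman graph. An *ELIQ* is an $\mathcal{ELI}$-concept viewed as a unary CQ. We also use unary CQs as subconcepts, meaning that a fresh copy of the CQ is attached at the variable in question.

**Settings.** A *setting* consists of a class of *admissible* ABoxes and an interpretation $\mathcal U_{\mathcal A}\supseteq\mathcal A$ for each of them. A tuple $\bar a$ of individuals *satisfies* $q$ in $\mathcal A$ if $\mathcal U_{\mathcal A}\models q(\bar a)$. Inclusions such as $p\subseteq q_1\cup q_2$ refer to answers on admissible ABoxes. We require two properties.

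- Every fixed CQ can be evaluated in polynomial time.
- There are infinitely many *spare* concept names and role names, on which $\mathcal U_{\mathcal A}$ always agrees with $\mathcal A$.

For instance, an $\mathcal{ELHI}$-ontology $\mathcal O$ and a *data signature* $\Sigma\subseteq\mathsf{sig}(\mathcal O)$ define a setting $(\mathcal O,\Sigma)$. An ABox is admissible if it uses no symbol from $\mathsf{sig}(\mathcal O)\setminus\Sigma$, and $\mathcal U_{\mathcal A}=\mathcal U_{\mathcal A,\mathcal O}$. The names outside $\mathcal O$ are spare.

**Learning and Prediction.** The target and all examples are over a finite signature that is given to the learner. A class of queries is *polynomial time learnable* if some algorithm identifies every target from the class up to equivalence, using membership and equivalence queries. At each point, its running time must be polynomial in the sizes of the signature, the target, and the largest counterexample so far. Hypotheses come from the class itself. If they may be arbitrary CQs, we speak of *CQ-equivalence queries*.

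A *predictor* receives $\varepsilon>0$ and bounds on the sizes of the target and the examples. It may ask membership queries and draw labeled examples from an arbitrary unknown distribution. It then receives a fresh example and, with no further queries, must guess its label with error probability at most $\varepsilon$. A class is *predictable* if it has a predictor that runs in time polynomial in the bounds, the size of the signature, and $1/\varepsilon$. It is *hard* if its predictability implies that of Boolean formulas. We use two known facts.

- Boolean formulas are not predictable if any of the following is intractable: inverting RSA, factoring Blum integers, or testing quadratic residuosity modulo a composite [Angluin and Kharitonov, 1995].
- A polynomial time learner yields a predictor, provided that its hypotheses can be evaluated in polynomial time on the examples that the distribution produces. Equivalence queries are replaced by tests on random samples [Angluin, 1988].

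## 3 Learning in the Presence of a Switch

A switch is a disjunction that can be resolved independently at many individuals. A *plan* with states $0,\dots,k$ is an ABox $W$ over spare names in which some individuals, called *cells*, are assigned a state. A *switch* consists of unary CQs $C,T_0,\dots,T_k$ with $k\geq1$ such that:

- **(S1)** $T_0\cup T_1\subseteq C\subseteq T_0\cup\dots\cup T_k$.
- **(S2)** From a plan $W$ one can compute in polynomial time an admissible ABox $\langle W\rangle$ whose assertions over spare names are exactly those of $W$. In $\langle W\rangle$, every cell in state $i$ satisfies $T_i$. If $i\in\{0,1\}$, then it satisfies no other $T_j$.

A switch may reserve finitely many spare names for its own use, and these no longer count as spare. States $0$ and $1$ represent bits. The query $C$ demands a state without saying which one. In the introductory example, $C=\mathsf{Publication}$, $T_0=\mathsf{Book}$, and $T_1=\mathsf{Article}$.

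**Theorem 1.** *Suppose that a setting has a switch whose queries have treewidth at most $t$, where $t\geq1$. Then CQs of treewidth at most $t$ are hard in this setting. If the switch consists of ELIQs, then ELIQs are hard.*

Before proving the theorem, we apply it to query languages. A built-in predicate gives a setting in which $\mathcal U_{\mathcal A}$ expands $\mathcal A$ by that predicate. The following are switches.

| Built-in | $C$ | $T_0$ | $T_1$ |
|---|---|---|---|
| $\neg A$ | $\top$ | $\neg A$ | $A$ |
| $A\sqcup B$ | $A\sqcup B$ | $A$ | $B$ |
| $r\cup s$ | $\exists(r\cup s).\top$ | $\exists r.\top$ | $\exists s.\top$ |
| $r^+$ | $\exists r^+.A$ | $\exists r.A$ | $\exists r.\exists r^+.A$ |
| $\neq$ | $r(x,y)\wedge s(x,z)$ | $r(x,y)\wedge s(x,y)$ | $r(x,y)\wedge s(x,z)\wedge y\neq z$ |

In each row, (S1) is immediate. For (S2), attach to each cell in state $i$ a fresh copy of $T_i$, reading $r^+$ as $r$ and omitting the atoms $\neg A$ and $\neq$.

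**Corollary 1.** *Over plain databases, ELIQs extended with any one of $\neg A$, $A\sqcup B$, $r\cup s$, and $r^+$ are hard. So are CQs of treewidth two with inequalities.*

In particular, tree-shaped conjunctive regular path queries are hard. For the rest of the section, fix a switch.

### 3.1 Encoding Formulas

Let $f$ be a Boolean formula of size at most $s$ over $x_1,\dots,x_n$, and put $f'=x_0\vee f$. Every formula is equivalent to one of logarithmic depth [Spira, 1971]. After pushing negations inward and padding, $f'$ is therefore equivalent to $f_{\epsilon,\epsilon}$, where
$$f_{\alpha,\beta}=\bigwedge_{a\in\{0,1\}}\ \bigvee_{b\in\{0,1\}}f_{\alpha a,\beta b}\quad\text{if }|\alpha|=|\beta|<d,$$
and $f_{\alpha,\beta}$ is a literal $\ell_{\alpha,\beta}$ if $\alpha,\beta\in\{0,1\}^d$. The number $d=O(\log s)$ depends only on $s$. Thus only the literals $\ell_{\alpha,\beta}$ are unknown.

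Below, $a,b$ range over bits, $\gamma$ over $\{0,1\}^d$, and $\ell$ over the literals on $x_0,\dots,x_n$. We use spare role names $g_0,g_1,h$, and $v_{\gamma,\ell}$. For a truth assignment $\sigma$, put
$$\sigma(\beta,\gamma,\ell)=\begin{cases}\sigma(\ell)&\text{if }\gamma=\beta,\\ 1&\text{otherwise.}\end{cases}$$
We represent $\sigma$ by the concept $Z_\sigma=Z_\sigma^\epsilon$ and the formula by $F=F^\epsilon$, where
$$
\begin{aligned}
Z_\sigma^\beta&=\mathop{\sqcap}_{a,b}\ \exists g_a.(\exists h.T_b\sqcap Z_\sigma^{\beta b})&&\text{if }|\beta|<d,\\
Z_\sigma^\beta&=\mathop{\sqcap}_{\gamma,\ell}\ \exists v_{\gamma,\ell}.T_{\sigma(\beta,\gamma,\ell)}&&\text{if }|\beta|=d,\\[1mm]
F^\alpha&=\mathop{\sqcap}_{a}\ \exists g_a.(\exists h.C\sqcap F^{\alpha a})&&\text{if }|\alpha|<d,\\
F^\alpha&=\mathop{\sqcap}_{\gamma}\ \exists v_{\gamma,\ell_{\alpha,\gamma}}.T_1&&\text{if }|\alpha|=d.
\end{aligned}
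$$
A match of $F$ in $Z_\sigma$ chooses one disjunct $b$ for each conjunct $a$. At the leaf with address $(\alpha,\beta)$, only the test for $\gamma=\beta$ can fail, and it tests $\ell_{\alpha,\beta}$.

Let $G$ be obtained from $Z_\sigma$ by replacing each $\exists v_{\gamma,\ell}.T_i$ with $\exists v_{\gamma,\ell}.C$. It does not depend on $\sigma$, and it demands that the whole tree is present. Put $P=G\sqcap F$.

We next describe malformed data. A *position* is a tuple $p=(\alpha,\beta,\gamma,\ell)$ with $\alpha,\beta,\gamma\in\{0,1\}^d$, and we write $\sigma(p)$ for $\sigma(\beta,\gamma,\ell)$. The *probe* $\Pi_{p,b}$ is
$$\exists g_{\alpha_1}.\big(\exists h.T_{\beta_1}\sqcap\exists g_{\alpha_2}.(\cdots\exists g_{\alpha_d}.(\exists h.T_{\beta_d}\sqcap\exists v_{\gamma,\ell}.T_b)\cdots)\big).$$
The *alarms* are the following concepts:

- **(A1)** $\Pi_{p,b}\sqcap\Pi_{p',b'}$, whenever no assignment $\sigma$ has both $\sigma(p)=b$ and $\sigma(p')=b'$. Here $p=p'$ is allowed.
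- **(A2)** $\exists g_{\alpha_1}\cdots\exists g_{\alpha_j}.\exists\rho.T_i$, where $j\leq d$, $\alpha\in\{0,1\}^j$, $i\geq2$, and $\rho$ is $h$ or some $v_{\gamma,\ell}$.

There are polynomially many alarms $M_1,\dots,M_m$, and they do not depend on $f$.

**Lemma 1.** *Let $u$ be an individual of an admissible ABox.*

1. *If $u$ satisfies $Z_\sigma$ and $\sigma\models f'$, then $u$ satisfies $P$.*
2. *If $u$ satisfies $P$ and no alarm, then $u$ satisfies $Z_\sigma$ for some $\sigma\models f'$.*
3. *If $u$ satisfies $Z_\sigma$ and no alarm, then $u$ satisfies $\Pi_{p,b}$ exactly when $b=\sigma(p)$. In particular, $\sigma$ can be read off from the probes.*

### 3.2 The Frame

By Lemma 1, the union $P\cup M_1\cup\dots\cup M_m$ can be evaluated with only black-box access to $f$. We now achieve the same with a single CQ.

Take further spare role names $e_1,\dots,e_m$ and concept names $X_0,\dots,X_m$. Write $\Diamond_jD$ for $\exists e_j.\exists e_j^-.D$. Let $Z=Z_{\mathbf 1}$, where $\mathbf 1$ makes all variables true. Since $\mathbf 1\models f'$, we have $Z\subseteq P$ for every $f$. With $i,j$ ranging over $1,\dots,m$, define
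$$
\begin{aligned}
X&=X_0\sqcap\mathop{\sqcap}_j\,(X_j\sqcap\exists e_j.\top),\\
R_j&=\Diamond_j\Diamond_{j-1}\cdots\Diamond_1(X_j\sqcap M_j),\\
B_0&=X\sqcap\mathop{\sqcap}_jR_j,\\
B_i&=X\sqcap Z\sqcap\mathop{\sqcap}_{j\neq i}R_j.
\end{aligned}
$$
The target query is
$$Q_f=B_m\sqcap\Diamond_m\big(B_{m-1}\sqcap\Diamond_{m-1}(\cdots B_1\sqcap\Diamond_1(B_0\sqcap P)\cdots)\big).$$
It has polynomial size and consists of a tree with copies of the switch queries attached at single variables. It thus belongs to the class named in Theorem 1.

A *chain* from $u$ is a sequence of individuals $u=u_m,\dots,u_0$ such that each $u_i$ satisfies $B_i$ and, for $i\geq1$, $u_i$ and $u_{i-1}$ have a common $e_i$-successor. So $u$ satisfies $Q_f$ if and only if some chain from $u$ ends in an individual that satisfies $P$. Each $u_j$ with $j\geq1$ needs only $R_j$ to take over the role of $u_0$, and the alarm $M_j$ at $u_0$ supplies it.

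**Lemma 2.** *If some chain from $u$ ends in an individual that satisfies an alarm, then $u$ satisfies $Q_f$.*

It remains to provide examples on which this shortcut is not available. The *tree* of $Z_\sigma$ or of an alarm is the plan obtained by viewing the concept as an ABox, with a cell in state $i$ in place of each occurrence of $T_i$.

The plan $W_\sigma$ has a *core* with individuals $z_0,\dots,z_m$, $y_1,\dots,y_m$, and $c_0,\dots,c_m$. Each $z_i$ carries all of $X_0,\dots,X_m$, and each $y_j$ carries only $X_j$. For $1\leq j\leq m$, the core contains
$$e_j(z_i,c_0)\text{ for all }i,\qquad e_j(z_i,c_j)\text{ for }i\neq j,\qquad e_j(y_i,c_i)\text{ for }i\geq j.$$
We attach the tree of $Z_\sigma$ at $z_0$, a copy of the tree of $Z$ at each of $z_1,\dots,z_m$, and the tree of $M_j$ at each $y_j$. Note that $W_\sigma$ does not depend on $f$.

**Lemma 3.** *In $\langle W_\sigma\rangle$, the individual $z_m$ satisfies $Q_f$ if and only if $\sigma\models f'$.*

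### 3.3 The Reduction

To predict $f$, we run a predictor for the target $Q_f$. Each assignment to $x_1,\dots,x_n$ is extended to $\sigma$ by setting $x_0=0$, and is passed on as the example $(\langle W_\sigma\rangle,z_m)$. Labels are preserved by Lemma 3. A membership query $(\mathcal A,u)$ is answered as follows.

1. Compute the set $E$ of ends of chains from $u$.
2. If some member of $E$ satisfies an alarm, answer "yes".
3. Otherwise, for each $u_0\in E$, use the probes to find the assignment $\sigma$, if any, such that $u_0$ satisfies $Z_\sigma$. Evaluate $f'$ on $\sigma$ with a membership query to $f$. Answer "yes" if and only if one of these assignments satisfies $f'$.

Step 2 is correct by Lemma 2, and Step 3 by Lemma 1. Once the answers to $T_0,\dots,T_k$ on $\mathcal A$ are computed, all concepts used in these steps can be evaluated bottom-up on the spare assertions of $\mathcal A$. The procedure thus takes polynomial time, which proves Theorem 1.

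*Remark.* A fixed signature suffices for Theorem 1. First replace each $X_j$ with $\exists\rho.\top$ for a new spare role name $\rho$. If there are then $L$ spare role names, encode the $i$-th one as a directed $e$-path of length $L+i$ whose ends carry a concept name $N$. Subdivide the edges of the plans accordingly. Two such paths together are longer than $2L$, so no spurious edges arise. Membership queries are decoded before the procedure is run.

Arbitrary CQs cannot in general be evaluated efficiently, so Theorem 1 alone does not cover learners that use CQ-equivalence queries. The core is designed so that these can often be covered too.

**Lemma 4.** *Let $\mathcal I$ be a finite interpretation obtained from the core by attaching directed trees that do not use $e_1,\dots,e_m$, with parallel edges allowed, and by adding concept assertions. Given $\mathcal I$, a unary CQ $q$, and an element $u$, one can decide $\mathcal I\models q(u)$ in polynomial time.*

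## 4 Learning over Data Domains

A *data domain* is a finite or infinite structure $\mathfrak D$ with a finite relational signature $\tau$. It defines the following setting. A concept name $V$ marks the individuals that are *values*. An ABox is admissible if its $\tau$-assertions involve only values and the $\tau$-structure on its values is isomorphic to an induced substructure of $\mathfrak D$. All other names are spare, and $\mathcal U_{\mathcal A}=\mathcal A$. Values are thus presented through the relations that hold between them.

We call $\mathfrak D$ *convex* if, whenever
$$\mathfrak D\models\forall\bar y\,(\varphi\rightarrow\psi_0\vee\dots\vee\psi_k)$$
with $\varphi$ a conjunction of $\tau$-atoms and each $\psi_i$ a $\tau$-atom or an equality, there is an $i$ with $\mathfrak D\models\forall\bar y\,(\varphi\rightarrow\psi_i)$. Equalities are included because CQs can join on values.

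**Theorem 2.** *Let $\mathfrak D$ be a data domain.*

1. *If $\mathfrak D$ is convex, then CQs are polynomial time learnable over $\mathfrak D$, and CQs of treewidth at most $t$ are predictable for every $t$.*
2. *If $\mathfrak D$ is not convex, then there is a $t$ such that CQs of treewidth at most $t$ are hard over $\mathfrak D$.*

Convex domains include the generic partial order and $\mathbb Q$ with finitely many relations defined by linear equations. The orders $(\mathbb Q,<)$ and $(\mathbb Q,\leq)$ are not convex. Neither is any finite domain with at least two elements, since among $|\mathfrak D|+1$ variables two must be equal.

Theorem 2 also classifies integrity constraints on values. Take a set of constraints $\forall\bar y\,(\varphi\rightarrow\bigvee_i\psi_i)$ as above, each with a connected body $\varphi$ that contains all its variables. Let $\mathfrak D$ be the disjoint union of all their finite models. The finite substructures of $\mathfrak D$ are exactly these models, and $\mathfrak D$ is convex exactly when the constraints are equivalent to Horn constraints [McKinsey, 1943].

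For Point 2, we turn a violation of convexity into a switch. Point 1 rests on the product algorithm of ten Cate et al. [2013; 2024], which we need in the following form.

**Lemma 5.** *Consider a setting with symbols of bounded arity in which $\mathcal U_{\mathcal A}=\mathcal A$ and the admissible ABoxes are closed under direct products and induced sub-ABoxes. Then CQs are polynomial time learnable, and CQs of treewidth at most $t$ are predictable for every $t$.*

## 5 Learning under Ontologies

### 5.1 Restricted Data Signatures

We call $(\mathcal O,\Sigma)$ *convex* if, for all connected unary CQs, $p\subseteq p_0\cup\dots\cup p_k$ implies $p\subseteq p_i$ for some $i$.

**Theorem 3.** *Let $\mathcal O$ be an $\mathcal{ELHI}$-ontology and $\Sigma$ a data signature.*

1. *If $(\mathcal O,\Sigma)$ is not convex, then there is a $t$ such that CQs of treewidth at most $t$ are hard.*

*Now let $\mathcal O$ be a full $\mathcal{ELH}^r$-ontology.*

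2. *If $(\mathcal O,\Sigma)$ is convex, then CQs are polynomial time learnable, and CQs of treewidth at most $t$ are predictable for every $t$.*
3. *If $(\mathcal O,\Sigma)$ is not convex, then ELIQs are hard. If in addition $\mathcal O$ has no range restrictions, then ELIQs are not polynomial time learnable even with CQ-equivalence queries, unless Boolean formulas are predictable.*

The proof gives a concrete reading of the dichotomy. A full $\mathcal{ELH}^r$-ontology is convex for $\Sigma$ if and only if each of its symbols is empty on all admissible ABoxes or equivalent to a CQ over $\Sigma$. Learnability is thus retained exactly when the additional vocabulary consists of abbreviations.

### 5.2 Unrestricted ABoxes

If all ABoxes are admissible, then every ontology considered here is convex, as one sees by evaluating the $p_i$ on $p$ itself. Existential quantifiers can nevertheless create disjunctions that a polynomial time learner cannot refute. Let $\mathcal O_{\mathrm{EL}}$ contain, for $b,j\in\{0,1\}$,
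$$K_b\sqsubseteq\exists r.(A_j\sqcap K_b),\qquad\exists r.K_b\sqsubseteq K_b.$$
Let $\mathcal O_{\mathrm{ID}}$ contain, for $b,j\in\{0,1\}$,
$$
\begin{aligned}
K_b(c,x)&\rightarrow\exists y\,S_{b,j}(c,x,y),\\
S_{b,j}(c,x,y)&\rightarrow K_b(c,y)\wedge r(x,y)\wedge A_j(y)\wedge\mathit{own}(c,y),
\end{aligned}
$$
where the second line abbreviates four inclusion dependencies. In both cases we use certain answers, that is, $\mathcal U_{\mathcal A}$ is the chase.

**Theorem 4.** *Over unrestricted ABoxes, ELIQs are hard under $\mathcal O_{\mathrm{EL}}$ and under $\mathcal O_{\mathrm{ID}}$.*

ELIQs can be evaluated in polynomial time under $\mathcal{EL}$-ontologies [Bienvenu et al., 2013]. Under the cryptographic assumptions, the first part therefore gives a negative answer to the question of Funk et al. [2021]. The second part shows that first-order rewritability does not imply learnability. It also shows that the positive results for DL-Lite [Funk et al., 2022] do not extend to dependencies with ternary relations.

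Both $K_0$ and $K_1$ generate a binary tree that contains every word over $\{A_0,A_1\}$. We let $C$ ask for one long secret word. A small ABox can supply many words only by using $K_0$, by using $K_1$, or by merging differently labeled paths. Merges can be detected by ELIQs, and these serve as the states $T_2,T_3,\dots$ of a switch.

## 6 Conclusion

For data domains and for full $\mathcal{ELH}^r$-ontologies, the product algorithm already covers every case in which CQs of bounded treewidth can be predicted efficiently, under the stated assumptions. Some complexity assumption is unavoidable, since the hard classes are predictable if $\mathrm P=\mathrm{NP}$.

Several questions remain. Over non-convex data domains, we have not excluded exact learners whose hypotheses are intractable to evaluate. Theorem 4 shows that a classification of ontologies with existential quantifiers needs a quantitative form of convexity. Finally, our switches do not apply to CQs under OWL 2 QL with unrestricted ABoxes.

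## A Proofs for Section 3

Spare roles connect only individuals. All elements considered in the proofs of Lemmas 1–3 are therefore individuals, and (S1) applies to them.

**Proof of Lemma 1.** For Point 1, $Z_\sigma\subseteq G$ follows from $T_0\cup T_1\subseteq C$. We show by downward induction on $|\alpha|=|\beta|$ that $\sigma\models f_{\alpha,\beta}$ implies $Z_\sigma^\beta\subseteq F^\alpha$.

At length $d$, we have $\sigma(\beta,\gamma,\ell_{\alpha,\gamma})=1$ for every $\gamma$. This holds by definition if $\gamma\neq\beta$, and because $\sigma\models\ell_{\alpha,\beta}$ otherwise. So each conjunct of $F^\alpha$ is a conjunct of $Z_\sigma^\beta$. At smaller length, choose for each $a$ a bit $b$ with $\sigma\models f_{\alpha a,\beta b}$. By induction and $T_b\subseteq C$,
$$\exists g_a.(\exists h.T_b\sqcap Z_\sigma^{\beta b})\ \subseteq\ \exists g_a.(\exists h.C\sqcap F^{\alpha a}).$$

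For Point 3, $Z_\sigma$ implies $\Pi_{p,\sigma(p)}$ for every position $p$, and $\Pi_{p,0}\sqcap\Pi_{p,1}$ is an alarm.

For Point 2, let $\alpha,\beta\in\{0,1\}^j$ with $j\leq d$. Call $u'$ an *$(\alpha,\beta)$-node* if it is reached from $u$ by a path labeled $g_{\alpha_1},\dots,g_{\alpha_j}$ whose $i$-th node after $u$ satisfies $\exists h.T_{\beta_i}$ for each $i$. By (S1) and the absence of alarms (A2), we have:

$(*)$ If an $h$- or $v_{\gamma,\ell}$-successor of an individual reached from $u$ by at most $d$ edges $g_0,g_1$ satisfies $C$, then it satisfies $T_0$ or $T_1$.

Consider the conditions "$\sigma(p)=b$" for all probes $\Pi_{p,b}$ that hold at $u$. Each condition is constant or fixes one variable. Any two are jointly satisfiable, since no alarm (A1) holds. Hence one assignment $\sigma$ satisfies them all.

Take a match of $G$ at $u$ and a position $p=(\alpha,\beta,\gamma,\ell)$. The leaf of $G$ with address $(\alpha,\beta)$ is mapped to an $(\alpha,\beta)$-node. By $(*)$, the image of its $v_{\gamma,\ell}$-successor satisfies $T_b$ for some bit $b$. Then $\Pi_{p,b}$ holds at $u$, so $b=\sigma(p)$. It follows that $u$ satisfies $Z_\sigma$.

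Finally, we show by downward induction that if an $(\alpha,\beta)$-node satisfies $F^\alpha$, then $\sigma\models f_{\alpha,\beta}$. At length $d$, the conjunct of $F^\alpha$ for $\gamma=\beta$ shows that $\Pi_{p,1}$ holds at $u$ for $p=(\alpha,\beta,\beta,\ell_{\alpha,\beta})$. Thus $\sigma(\ell_{\alpha,\beta})=1$. At smaller length, the node has for each $a$ a $g_a$-successor that satisfies $\exists h.C\sqcap F^{\alpha a}$. By $(*)$, this is an $(\alpha a,\beta b)$-node for some $b$, so $\sigma\models f_{\alpha a,\beta b}$. Since $u$ is an $(\epsilon,\epsilon)$-node that satisfies $F$, we obtain $\sigma\models f'$. ∎

**Proof of Lemma 2.** Let $u_m,\dots,u_0$ be a chain such that $u_0$ satisfies $M_j$. As $u_0$ also satisfies $X_j$, the sequence $u_j,\dots,u_0$ shows that $u_j$ satisfies $R_j$. Together with $B_j$, this means that $u_j$ satisfies all of $B_0,\dots,B_m$. It satisfies $P$ because $Z\subseteq P$, and it has an $e_i$-successor for every $i$ because it satisfies $X$. Replacing each of $u_{j-1},\dots,u_0$ with $u_j$ therefore gives a chain that ends in $P$. ∎

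**Proof of Lemma 3.** By (S2), the root of the tree of any $Z_{\sigma'}$ satisfies $Z_{\sigma'}$, satisfies exactly the probes $\Pi_{p,\sigma'(p)}$, and satisfies no alarm (A2). Hence no $z_i$ satisfies an alarm. Also by (S2), $y_j$ satisfies $M_j$. So $y_j$ is the only individual that satisfies $X_j\sqcap M_j$.

A *$j$-step* leads from an individual to one with which it shares an $e_j$-successor. The core has the following properties.

- From $z_i$, a $j$-step can reach every $z_{i'}$. It can reach $y_j$ if and only if $i\neq j$.
- For $j'<j$, a $j'$-step leads from $y_j$ to itself, and from no other individual to $y_j$.

Thus $z_i$ satisfies $R_j$ if $i\neq j$, by moving to $y_j$ and staying there. On the other hand, $z_j$ does not satisfy $R_j$: its first step cannot reach $y_j$, and no later step can enter $y_j$.

It follows that $z_m,\dots,z_0$ is a chain. Since only the $z_i$ carry $X_0$, it also follows that only $z_0$ satisfies $B_0$. So $z_m$ satisfies $Q_f$ if and only if $z_0$ satisfies $P$. As $z_0$ satisfies $Z_\sigma$ and no alarm, Lemma 1 shows that this is equivalent to $\sigma\models f'$. ∎

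**Proof of Lemma 4.** Order the core as
$$z_0<\dots<z_m<y_1<\dots<y_m<c_0<\dots<c_m.$$
Continue with the other elements in breadth-first order, so that the parent function is monotone. We claim that every role is closed under componentwise minimum. For tree edges, this follows from monotonicity.

Now take $e_j$-edges $(u,c_i)$ and $(u',c_{i'})$ with $i\leq i'$. If $i=i'$, their minimum is one of them. If $i=0$, then $u$, and hence $\min(u,u')$, is among $z_0,\dots,z_m$, all of which have an edge to $c_0$. Otherwise $j\leq i<i'$. Then $u'=y_{i'}>u$ and the minimum is the first edge.

We can now argue as Jeavons and Cooper [1995]. Give each variable of $q$ the set of elements that satisfy its concept atoms, restricted to $u$ for the answer variable, and enforce arc consistency. If a set becomes empty, there is no match. Otherwise, map each variable to the least element of its set. For an atom $\rho(x,y)$ with least elements $a$ and $b$, arc consistency provides $\rho$-edges $(a,b')$ and $(a',b)$ with $a\leq a'$ and $b\leq b'$. Their minimum $(a,b)$ is a $\rho$-edge, so the map is a match. ∎

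## B Proofs for Section 4

**Proof of Lemma 5.** All homomorphisms in this proof respect distinguished tuples. Let $q_T$ be the target. The first hypothesis has a single variable and all possible atoms, so it is contained in $q_T$. Given a positive example $E$, let $\min(E)$ result from deleting non-distinguished individuals as long as membership queries show that the example stays positive. On counterexamples $E_1,E_2,\dots$, the learner proposes
$$H_1=\min(E_1),\qquad H_{i+1}=\min(H_i\times E_{i+1}).$$
Products of positive examples are positive. Inductively, each $H_i$ is admissible and, viewed as a CQ, contained in $q_T$. So all counterexamples are positive.

By minimality, every homomorphism from $q_T$ to $H_i$ is surjective. Hence $H_i$ has at most $|\mathsf{var}(q_T)|$ individuals. Composing a homomorphism $q_T\to H_{i+1}$ with the projection $H_{i+1}\to H_i$ shows that the projection is surjective. It is not an isomorphism, as $H_{i+1}$ maps to $E_{i+1}$ and $H_i$ does not. So $H_{i+1}$ has more individuals than $H_i$, or equally many individuals and fewer assertions. Since arities are bounded, there are only polynomially many rounds.

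For prediction, we use the existential $(t+1)$-pebble game [Dalmau et al., 2002], with distinguished individuals marked by fresh concept names. It gives a polynomial time decidable relation $\to_t$ between examples that holds whenever there is a homomorphism and that preserves CQs of treewidth at most $t$. Replace the hypothesis $H_i$ with the test $H_i\to_tE$. For a target of treewidth at most $t$, every counterexample is still positive and admits no homomorphism from $H_i$. The analysis is unchanged, and hypotheses can now be evaluated in polynomial time. ∎

**Proof of Theorem 2.** For Point 1, by Lemma 5 it suffices to show that the product of two non-empty finite substructures of $\mathfrak D$ embeds into $\mathfrak D$. View the elements of the product as variables. Let $\varphi$ be the conjunction of its atoms, and let the $\psi_i$ be the atoms and equalities that are false in it. Both projections satisfy $\varphi$, and each $\psi_i$ is falsified by one of them. By convexity, some assignment satisfies $\varphi$ and falsifies all $\psi_i$. This assignment is an embedding.

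For Point 2, take a valid implication $\varphi\rightarrow\psi_0\vee\dots\vee\psi_k$ in variables $y_1,\dots,y_l$ that violates convexity, with $k$ minimal. Then $k\geq1$, and for each $i$ some tuple $\bar d_i$ satisfies $\varphi$ and $\psi_i$ but no other $\psi_j$. Reserve role names $r_1,\dots,r_l$ and put
$$C(x)\leftarrow\varphi\wedge\bigwedge_{j=1}^l\big(r_j(x,y_j)\wedge V(y_j)\big).$$
Obtain $T_i$ from $C$ by adding $\psi_i$, or by identifying two variables if $\psi_i$ is an equality. Then (S1) holds.

To construct $\langle W\rangle$, add to $W$, as values, the fixed finite substructure of $\mathfrak D$ induced by $\bar d_0,\dots,\bar d_k$. Connect each cell in state $i$ by $r_j$ to the $j$-th component of $\bar d_i$. Each cell has exactly one $r_j$-successor for each $j$, so (S2) holds. Theorem 1 applies. ∎

## C Proofs for Section 5

**Proof of Theorem 3.** For Point 1, let $p\subseteq p_0\cup\dots\cup p_k$ violate convexity, and drop disjuncts until none is redundant. Then $k\geq1$, and for each $i$ there is an admissible ABox $\mathcal D_i$ with an individual $d_i$ that satisfies $p$ and $p_i$ but no other $p_j$. Reserve all spare names that occur in these queries and ABoxes.

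The queries $C=p$ and $T_i=p\sqcap p_i$ satisfy (S1). Construct $\langle W\rangle$ by attaching a fresh copy of $\mathcal D_i$ at each cell in state $i$, identifying $d_i$ with the cell. If we ignore the assertions of $W$, the copies are disconnected from each other, and so are their parts of the universal model. Since the $T_i$ are connected and use no name from $W$, (S2) follows. Theorem 1 applies. Note that the switch consists of ELIQs if $p$ and the $p_i$ are ELIQs.

Now let $\mathcal O$ be a full $\mathcal{ELH}^r$-ontology. With each symbol of $\mathcal O$ that is non-empty on some admissible ABox, we associate a valid inclusion of an ELIQ in a finite union of ELIQs.

*Concept names.* A *witness* for $A$ is an $\mathcal{ELI}$-concept $D$ over $\Sigma$ with $\mathcal O\models D\sqsubseteq A$ that uses inverse roles only in the form $\exists s^-.\top$. Its *depth* is the nesting depth of restrictions with non-inverse roles.

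If $u$ satisfies $A$ in an admissible $\mathcal A$, then some witness for $A$ holds at $u$ in $\mathcal A$ without the ontology. This follows by induction on the chase:

- An asserted $A(u)$ gives the witness $A$.
- A range restriction gives $\exists s^-.\top$, where $s$ is the asserted role that triggers it.
- For an inclusion $D'\sqsubseteq A$, follow the match of $D'$. Replace each role name with the asserted subrole and each concept name with its witness.

Fix a witness $D_0$ for $A$, say of depth $l$. Up to equivalence there are finitely many witnesses of depth at most $l$, and
$$A\ \subseteq\ \bigcup\{D\mid D\text{ a witness for }A\text{ of depth}\leq l\}\ \cup\ \bigcup\{\exists s_0\cdots\exists s_l.\top\mid s_0,\dots,s_l\in\Sigma\}.\tag{1}$$
In $D_0$ viewed as an ABox, the root satisfies $A$. It satisfies none of the path queries, because the only edges that the chase adds are parallel to existing ones. So if $A$ is contained in a single disjunct of (1), then that disjunct is a witness, and it is equivalent to $A$.

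*Role names.* For a role name $r$, let $N_r$ be the set of its subroles in $\Sigma$, including $r$ itself if $r\in\Sigma$. Then
$$\exists r.\top\ \subseteq\ \bigcup_{s\in N_r}\exists s.\top.\tag{2}$$
Suppose that $\exists r.\top\subseteq\exists s.\top$ for some $s\in N_r$. The ABoxes $\{s'(u,u')\}$ show that every $s'\in N_r$ is a subrole of $s$. Hence $r$ and $s$ are equivalent on admissible ABoxes.

We now distinguish two cases.

*Case 1: none of the inclusions (1) and (2) violates convexity.* A CQ that uses an empty symbol is empty. Every other CQ $q$ is equivalent, by substitution, to a CQ $\hat q$ without symbols from $\mathsf{sig}(\mathcal O)\setminus\Sigma$. The size of $\hat q$ is linear in that of $q$, and a treewidth bound $t\geq1$ is preserved.

The setting is convex. Indeed, let $p\subseteq\bigcup_ip_i$ with $p$ non-empty. The answer variable of the admissible ABox $\hat p$ satisfies $p$, and thus some $p_i$. This implies $p\subseteq p_i$.

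If the target is empty, it is found by a first equivalence query with the single-variable hypothesis that has all atoms. Otherwise, call an admissible ABox *saturated* if it contains all $\Sigma$-assertions that it entails. Saturation takes polynomial time and preserves all answers. Saturated ABoxes are closed under induced sub-ABoxes and products, because inclusions and projections preserve entailed assertions. On saturated ABoxes, the target $q_T$ agrees with $\hat q_T$ evaluated without the ontology. We can thus saturate all incoming examples and apply Lemma 5 to $\hat q_T$.

*Case 2: one of these inclusions violates convexity.* The proof of Point 1 yields a switch of ELIQs, so ELIQs are hard.

We may replace each $\mathcal D_i$ with a witness (for (1)) or a single edge (for (2)) that maps homomorphically into it, with the root mapped to $d_i$. The root still satisfies $p$ and no $p_j$ with $j\neq i$. If $\mathcal O$ has no range restrictions, the induction above produces witnesses without inverse roles. The $\mathcal D_i$ are then directed trees, and Lemma 4 applies to the universal model of each $\langle W_\sigma\rangle$. Arbitrary CQ hypotheses can therefore be evaluated in polynomial time on all examples used in Section 3.3. Hence a learner with CQ-equivalence queries yields a predictor for Boolean formulas.

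Case 1 is exactly the convex case, which proves Points 2 and 3. ∎

**Proof of Theorem 4.** Let $\kappa$ be a key length, to be chosen below. For $w\in\{0,1\}^\kappa$ and $1\leq i\leq\kappa$, put
$$
\begin{aligned}
U_w&=A_{w_1}\sqcap\exists r^-.(A_{w_2}\sqcap\exists r^-.(\cdots\exists r^-.A_{w_\kappa})\cdots),\\
Y_i&=\exists(r^-)^{i-1}.A_0\ \sqcap\ \exists(r^-)^{i-1}.A_1.
\end{aligned}
$$
For $\mathcal O_{\mathrm{EL}}$, let $\exists\pi$ stand for $\exists r^\kappa$ and put $T_b=K_b$ for $b\in\{0,1\}$. For $\mathcal O_{\mathrm{ID}}$, let $\exists\pi$ stand for $\exists\mathit{own}$ and put $T_b=\exists K_b.\top$. In both cases, define the ELIQs
$$C_w=\exists\pi.U_w,\qquad T_{1+i}=\exists\pi.Y_i.$$
The chase attaches complete binary $r$-trees below individuals. Every new element has exactly one $r$-predecessor and exactly one of the labels $A_0,A_1$. We establish four facts.

*(a) $T_0\cup T_1\subseteq C_w$ for every $w$.* The tree generated by $K_b$ contains every word.

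*(b) Condition (S2) holds.* For a cell $c$ in state $b\in\{0,1\}$, add $K_b(c)$ or $K_b(c,x)$ with $x$ fresh, respectively. Then $T_{1-b}$ fails at $c$, and no $\pi$-successor of $c$ satisfies any $Y_i$. For the other states, add $r(c,y)$, $\mathit{own}(c,y)$, $r(y,y)$, $A_0(y)$, and $A_1(y)$ with $y$ fresh.

*(c) The $T_i$ can be evaluated in time polynomial in $\kappa$ and the size of the ABox.* A new element can satisfy $Y_i$ only if its depth is less than $i$. Whether it does, and of which individuals it is a $\pi$-successor, depends only on its tree and its depth. It therefore suffices to compute the chase on the individuals together with one branch of length $\kappa$ in each tree.

*(d) For every ABox $\mathcal A$, at most $|\mathsf{ind}(\mathcal A)|$ keys are bad.* Here $w$ is *bad* for $\mathcal A$ if some individual $u$ satisfies $C_w$ but no $T_i$.

As such a $u$ satisfies neither $T_0$ nor $T_1$, all its $\pi$-successors are individuals. For $\mathcal O_{\mathrm{EL}}$, this holds because a path to a new element passes through an individual in some $K_b$, and $K_b$ propagates backwards. For $\mathcal O_{\mathrm{ID}}$, it holds because $\mathit{own}(u,y)$ with $y$ new is created together with some $K_b(u,y)$.

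So some individual $y$ is a $\pi$-successor of $u$ and satisfies $U_w$. It satisfies no $Y_i$, since $u$ satisfies no $T_{1+i}$. An individual that satisfies no $Y_i$ satisfies $U_w$ for at most one $w$. This proves (d).

Let $Q_{f,w}$ be the query from Section 3 with $C=C_w$. The inclusion $C\subseteq\bigcup_iT_i$ was used only for $(*)$ in the proof of Lemma 1. In $\langle W_\sigma\rangle$, all $h$- and $v_{\gamma,\ell}$-successors are cells and satisfy some $T_i$. Hence Lemma 3 holds for every $w$. Likewise, the procedure of Section 3.3 answers a membership query correctly for $Q_{f,w}$ unless $w$ is bad for its ABox. Neither the examples nor the procedure depend on $w$.

Suppose that ELIQs have a polynomial time predictor. With accuracy $\varepsilon/2$ on these targets and examples, it takes at most $\theta$ steps, where $\theta$ is polynomial in $s$, $n$, $\kappa$, and $1/\varepsilon$. Choose a polynomially bounded $\kappa$ with $\theta\,2^{-\kappa}\leq\varepsilon/2$. Run the reduction of Section 3.3, stopping the predictor after $\theta$ steps.

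For the analysis, draw $w$ uniformly and independently of this run. The ABoxes queried have at most $\theta$ individuals in total. By (d), $w$ is bad for one of them with probability at most $\varepsilon/2$. Otherwise, the run coincides with a run against a true oracle for $Q_{f,w}$, and such a run errs with probability at most $\varepsilon/2$. The reduction thus predicts $f$ with error probability at most $\varepsilon$. ∎
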